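# Only the Contexts Matter: Nearly Instance-Optimal Batch Learning from Logged Data with Missing Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised batch learning, a policy is selected from a class using $n$ logged samples with feedback and $m$ samples that record only a context, an action and a propensity score. We ask which fields of the missing-feedback samples are useful. The benchmark is the minimax regret of an oracle that knows the context distribution and the whole logging policy. We characterize this regret up to a factor $O(\log n)$ for every policy class and logging policy, with no overlap assumption. We then construct a learner that discards every action and propensity score in the missing-feedback dataset. Given the context distribution, it is within a factor $O(\log^{5/2}n)$ of the oracle for all logging policies at once. Given only $m$ additional contexts, it pays a further $\tilde O(\log|\Pi|/(n+m))$, which cannot be improved in general beyond logarithms. The restriction to the class is essential: if policies outside it may be returned, knowing the logging policy can help by an unbounded factor.

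## 1 Introduction

A deployed decision system records the contexts it meets, the actions it takes and the probabilities of those actions. Feedback often arrives for only part of this record. Aminian et al. (2022) introduced semi-supervised batch learning (S2BL) to use the remainder. They estimate a divergence from the logging policy with the missing-feedback samples and add it to a truncated inverse propensity score (IPS) estimator. Their experiments show gains, but their risk bounds do not depend on the number of missing-feedback samples.

These samples carry two kinds of information. Their contexts show how often two candidate policies disagree. Their actions and propensity scores show how well the logging policy explores those disagreements. The second kind appears indispensable when exploration is uneven. It determines which policies can be compared accurately, and $n$ samples are in general too few to recover the logging policy. We therefore ask:

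> For a given policy class and logging policy, how much does a learner lose by discarding the actions and propensity scores of the missing-feedback dataset?

For selecting the best policy in the class, the loss is at most polylogarithmic on every instance. Our contributions are the following.

- We determine the minimax regret for each fixed class, context distribution and logging policy, up to one logarithmic factor (Theorem 4.1).
- We give one algorithm that nearly attains this regret and reads only the contexts of the missing-feedback dataset (Theorem 5.2). The logging policy is arbitrary and may give some actions probability zero.
- We show that divergence-regularized IPS and several pessimistic estimators have no such guarantee, that the contexts cannot also be discarded, and that the conclusion fails for learners that may leave the class (Section 6).

## 2 Related Works

**Batch Learning from Logged Data:** Counterfactual risk minimization is due to Swaminathan and Joachims (2015). Athey and Wager (2021) obtain optimal regret rates under overlap. Pessimistic methods replace overlap by coverage of a comparator (Jin et al., 2022; Gabbianelli et al., 2023; Sakhi et al., 2024). The matching lower bound of Jin et al. is a worst case over problems with a given dimension and coverage level. Our lower bound holds for each class and logging policy separately.

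**Instance-wise Off-policy Evaluation:** The closest work is Ma et al. (2022), on evaluating one policy in a multi-armed bandit. For a known logging policy, they characterize the minimax error by an $\ell_1$ plus weighted $\ell_2$ decomposition, which our complexity measure extends to classes. For an unknown logging policy and no propensity scores, they show that the squared error can grow by nearly the support size of the target policy. We study learning over an arbitrary class in the intermediate case, where the propensities of sampled actions are recorded. Bottou et al. (2013) bound clipping bias by the mass missing from the clipped weights. We apply their idea to differences of policies.

**Value of Unlabeled Data:** Learning with a known input distribution goes back to Benedek and Itai (1991). Dudley et al. (1994) and Golovnev et al. (2019) show that a learner without this knowledge cannot compete on every distribution. Dughmi and Pour (2026) recover positive results by relaxing the benchmark. Here the input is a context–action pair, and we show that the obstruction comes from the context alone, up to logarithms.

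**Chaining:** Bartl and Mendelson (2025) estimate heavy-tailed means uniformly by chaining robust estimates, given an oracle for the $L_2$ distances. The upper bound in Theorem 4.1 follows their method. Our main algorithm has no such oracle and must learn the chain. Our lower bound starts from a change of measure like that behind the fractional covering bounds of Chen et al. (2024). It then chains distributions, in the spirit of Audibert and Bousquet (2007).

## 3 Preliminaries

**Notations:** The context space $\mathcal X$ is standard Borel and the action set $\mathcal A$ is finite. Contexts have law $P_X$, the logging policy is $\pi_0$, and $P=P_X\otimes\pi_0$. Policies are viewed as functions of $(x,a)$. For bounded functions $h,r$, write
$$\langle h,r\rangle=\mathbb E_{P_X}\sum_a h(X,a)r(X,a),\qquad \|h\|_1=\langle|h|,1\rangle,\qquad \|r\|_P^2=\mathbb E_P[r^2].$$
The letter $C$ denotes a universal constant that may change between occurrences.

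**Problem Formulation:** We observe independent samples from $P$, forming a known-feedback dataset $S=(x_i,a_i,p_i,c_i)_{i=1}^n$ and a missing-feedback dataset $S_u=(x_j,a_j,p_j)_{j=1}^m$. Here $p_i=\pi_0(a_i|x_i)$. The cost $c_i\in[-1,0]$ may be random, with an arbitrary conditional law whose mean is $c(x_i,a_i)$. We write $m=\infty$ when the algorithm is given $P_X$.

For a policy class $\Pi$, the true risk and the regret are
$$R(\pi)=\langle\pi,c\rangle,\qquad \operatorname{Reg}(\pi)=R(\pi)-\inf_{\pi'\in\Pi}R(\pi').$$
We take $\Pi$ countable, since any class has a countable $\|\cdot\|_1$-dense subclass. The *oracle regret* is
$$\mathcal M_n=\mathcal M_n(\Pi,P_X,\pi_0)=\inf_{\hat\pi}\ \sup_{\text{cost laws}}\ \mathbb E\operatorname{Reg}(\hat\pi(S)).$$
The infimum is over randomized learners with values in $\Pi$, which may depend on $P_X$ and $\pi_0$. Such a learner can simulate $S_u$. Hence no S2BL method with values in $\Pi$ has worst-case regret below $\mathcal M_n$, however large $m$ is.

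**Distance Measures:** For $0<t\le1$, define
$$\mathcal R_t=\{r:|r|\le1,\ \|r\|_P^2\le t\},\qquad \|h\|_{(t)}=\sup_{r\in\mathcal R_t}\langle h,r\rangle .$$
The choice $r=\sqrt t\operatorname{sign}(h)$ and the Cauchy–Schwarz inequality give
$$\sqrt t\,\|h\|_1\le\|h\|_{(t)}\le\|h\|_1,\qquad \|h+\pi_0b\|_{(t)}\le\|h\|_1+\sqrt t\,\|b\|_P. \tag{1}$$

## 4 Bounds on the Oracle Regret

All proofs are in the appendices. Let $G$ be the centered Gaussian process on $L_2(P)$ with covariance $\mathbb E[G(b)G(b')]=\mathbb E_P[bb']$. Define
$$\Gamma_n=\inf_{h_0,\,(b_\pi)}\Big\{\sup_{\pi\in\Pi}\|\pi-h_0-\pi_0b_\pi\|_1+\frac1{\sqrt n}\,\mathbb E\sup_{\pi\in\Pi}G(b_\pi)\Big\},$$
where $h_0$ and each $b_\pi$ are bounded functions. The function $h_0$ is common to all policies and does not affect their ranking. The function $b_\pi$ is a surrogate importance weight, and the two terms measure its bias and its noise.

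**Theorem 4.1.** *For all $\Pi$, $P_X$, $\pi_0$ and $n\ge1$,*
$$\frac{\Gamma_n}{24+12\log_2n}\le\mathcal M_n\le C\,\Gamma_n .$$

A small oracle regret thus forces a decomposition of the entire class. This decomposition gives every subclass a small cover at every resolution.

**Proposition 4.2.** *For every nonempty $F\subseteq\Pi$, integer $N\ge1$ and $t\in(0,1]$,*
$$\inf_{F'\subseteq F,\ |F'|\le N}\ \sup_{f\in F}\ \min_{f'\in F'}\|f-f'\|_{(t)}\le C\,\Gamma_n\Big(1+\sqrt{\frac{nt}{\log(N+1)}}\Big).$$

At $t=1$ the distance is $\|\cdot\|_1$ and depends only on $P_X$. For $t<1$ it depends on the unknown logging policy.

## 5 Semi-supervised Batch Learning via Successive Thinning

Let $h$ be a difference of two policies, and let $w_T$ be $h/\pi_0$ clipped to $[-T,T]$. Where $\pi_0=0$, put $w_T=T\operatorname{sign}(h)$. We combine the clipping bias and the second moment in
$$\psi_T(h):=\|h-\pi_0w_T\|_1+\frac{\|w_T\|_P^2}{T}=\|h\|_1-\mathbb E_P\Big[|w_T|-\frac{w_T^2}{T}\Big]. \tag{2}$$
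The bias can come from actions that never appear in the log. The last expression nevertheless needs only contexts and the mean of a bounded observable variable.

Put $L=\lceil\log_2n\rceil$, $n'=\lfloor n/(3L)\rfloor$ and $m'=\lfloor(n+m)/(3L)\rfloor$. Take $n'$ known-feedback samples and an independent batch of $m'$ contexts. Let $\hat D(h)$ be the average of $\sum_a|h(x,a)|$ over these contexts, with $\hat D(h)=\|h\|_1$ if $m=\infty$. Given $t$, define
$$\hat\psi_T=\hat D(h)-\frac1{n'}\sum_{i}\Big(|w_T|-\frac{w_T^2}{T}\Big)(x_i,a_i),$$
$$\hat U(h)=\min_T\{\hat\psi_T+7tT\},\qquad \hat\Delta(h)=\frac1{n'}\sum_ic_i\,w_{\hat T}(x_i,a_i).$$
The minimum is over $T\in\{2^j\hat D(h):j=0,\dots,L+2\}$, and $\hat T$ attains it. If $\hat D(h)=0$, set $\hat U(h)=\hat\Delta(h)=0$.

**Proposition 5.1.** *Fix a difference of policies $h$ and $t\in[1/n,1]$, and let $\alpha=n't/m'$. With probability at least $1-(4L+14)e^{-n't}$,*
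$$|\hat\Delta(h)-\langle h,c\rangle|\le\tfrac52\hat U(h)+15\alpha,\qquad \hat U(h)\le27\|h\|_{(t)}+224\alpha .$$

At resolution $t$, this permits a union bound over only $e^{O(n't)}$ policies, which may be far fewer than $|\Pi|$. We therefore begin at $t=1$, where the contexts suffice to find a cover. Each cover is small enough for its distances to be estimated at the next resolution. Proposition 4.2 then supplies a still smaller cover inside it.

Set $t_s=2^{1-s}$, and let $K\le L$ be the largest $s$ with $n't_s\ge6\log n$. Let $N_s=\lfloor e^{n't_s/8}\rfloor$ for $0\le s<K$, and let $N_K=1$. We assume that $K\ge1$ and $4L+14\le n$. These conditions hold once $n$ exceeds a universal constant $n_0$. For $n\le n_0$, the algorithm returns any policy in $\Pi$.

**Algorithm 1 (Successive Thinning).**

*Input:* $\Pi$, $S$ and the contexts of $S_u$.

1. Form known-feedback batches $1,\dots,L$ of size $n'$. From the remaining contexts of both datasets, form context batches $0,\dots,L$ of size $m'$.
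2. Using context batch $0$, choose $F_0\subseteq\Pi$ with $|F_0|\le N_0$ and a map $\phi_0:\Pi\to F_0$ that minimize $\sup_\pi\hat D(\pi-\phi_0\pi)$ up to a factor $2$. If $|\Pi|\le N_0$, use the identity map.
3. For $s=1,\dots,K$, compute $\hat U_s$ and $\hat\Delta_s$ from the two batches numbered $s$, with $t=t_s$. Choose $F_s\subseteq F_{s-1}$ with $|F_s|\le N_s$ and a map $\phi_s:F_{s-1}\to F_s$ that minimize $\max_f\hat U_s(f-\phi_sf)$. If $|F_{s-1}|\le N_s$, use the identity map.
4. For each $\pi$, put $f_0=\phi_0\pi$, $f_s=\phi_sf_{s-1}$ and $\hat R(\pi)=\sum_{s=1}^K\hat\Delta_s(f_{s-1}-f_s)$.

*Output:* a minimizer $\hat\pi$ of $\hat R$.

**Theorem 5.2.** *Let $\eta=\log(en)\log(n|\Pi|)/(n+m)$ if $m<\infty$. Let $\eta=0$ if $m=\infty$, in which case $\Pi$ may be infinite. For every $\Pi$, $P_X$, $\pi_0$ and cost law, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\log^{3/2}(en)\,\Gamma_n+C\eta,$$
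*and consequently*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\log^{5/2}(en)\,\mathcal M_n(\Pi,P_X,\pi_0)+C\eta .$$

For $m=\infty$ the guarantee is purely multiplicative. The factor does not depend on the class, the number of actions or the size of the importance weights. For a finite class, $\log(n|\Pi|)/\mathcal M_n$ contexts suffice to absorb the additive term.

## 6 Examples and Discussion

**Regularized IPS estimators:** Consider objectives of the form
$$\sum_{i=1}^n\varphi\big(\pi(a_i|x_i),p_i,c_i\big)+\operatorname{pen}(\pi). \tag{3}$$
Here $\varphi$ is strictly decreasing in its first argument when $c_i<0$, and constant in it when $c_i=0$. The penalty is any finite function of conditional $f$-divergences between $\pi$ and $\pi_0$. This covers the KL and reverse KL objectives of Aminian et al. (2022), with the divergences known exactly. It also covers implicit exploration (Gabbianelli et al., 2023) and logarithmic smoothing (Sakhi et al., 2024).

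**Proposition 6.1.** *There is a sequence of four-action problems on which, with probability tending to one, every minimizer of every objective (3) has regret at least $1/9$. On the same problems, Algorithm 1 with $m=0$ has expected regret $O(n^{-1/4}\log^2n)$.*

**The contexts are needed:** The next result adapts the constructions of Dudley et al. (1994) and Golovnev et al. (2019).

**Proposition 6.2.** *Let $n\ge2$, let $1\le d\le n+m$ be an integer, and put $\epsilon=d/(n+m)$. There are a class of $2n^{2d}$ policies and a family of context distributions, with uniform logging on two actions, such that $\mathcal M_n\le C\sqrt{\epsilon/n}$ throughout the family. Every learner that maps $(S,S_u)$ into the class has expected regret at least $\epsilon/8$ on some member.*

In this example $\eta$ is of order $\epsilon\log^2n$. The additive term in Theorem 5.2 is therefore sharp up to a factor $\log^2n$ whenever $n\epsilon\gg\log^5n$.

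**Leaving the class:** Now allow both the learner and the oracle to return any policy, with regret still measured against $\Pi$.

**Proposition 6.3.** *For every $n$ and $\beta\in(0,1)$, there are a class $\Pi$, a known $P_X$ on a finite set, a finite family of logging policies and a number $\epsilon>0$ with the following property. An oracle that knows $\pi_0$ has worst-case expected regret at most $4\beta\epsilon$ throughout the family. Every learner given only $S$ and $P_X$ has worst-case expected regret at least $\epsilon$ on some member.*

The logging policy in this example is identified from $S_u$ as $m$ grows. The actions and propensity scores of $S_u$ can thus be worth an unbounded factor to a learner that leaves the class.

## 7 Conclusion and future works

For selecting the best policy in a class, the contexts of the missing-feedback dataset carry all of its minimax value, up to logarithms and the additive term $\eta$. The propensity scores in the known-feedback dataset reveal enough about the logging policy.

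We do not know whether the factor $\log^{5/2}n$ can be replaced by a constant. Algorithm 1 searches over covers and is not computationally efficient. Our benchmark is also the worst case over costs, measured against the whole class. Logged actions may be more useful under other assumptions, for instance when the logging policy is known to be good.

## References

- Aminian, Behnamnia, Vega, Toni, Shi, Rabiee, Rivasplata and Rodrigues (2022). Semi-supervised batch learning from logged data. arXiv:2209.07148.
- Athey and Wager (2021). Policy learning with observational data. *Econometrica*.
- Audibert and Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.
- Bartl and Mendelson (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- Benedek and Itai (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*.
- Bottou et al. (2013). Counterfactual reasoning and learning systems. *JMLR*.
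- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford.
- Chen, Foster, Han, Qian, Rakhlin and Xu (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Dudley, Kulkarni, Richardson and Zeitouni (1994). A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inf. Theory*.
- Dughmi and Pour (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
- Gabbianelli, Neu and Papini (2023). Importance-weighted offline learning done right. arXiv:2309.15771.
- Golovnev, Pál and Szörényi (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.
- Jin, Ren, Yang and Wang (2022). Policy learning "without" overlap. arXiv:2212.09900.
- Ma, Zhu, Jiao and Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*. arXiv:2101.07781.
- Sakhi, Aouali, Alquier and Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
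- Swaminathan and Joachims (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*.
- Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

## Appendix A. Preliminaries

**Lemma A.1** (Bernstein's inequality; Boucheron et al., 2013). *Let $V_1,\dots,V_N$ be i.i.d. with $|V_i|\le T$ and $\mathbb EV_i^2\le v$. With probability at least $1-2e^{-u}$, their average is within $\sqrt{2vu/N}+Tu/N$ of its mean.*

**Lemma A.2** (Sudakov minoration and majorizing measures; Talagrand, 2021). *Let $B\subset L_2(P)$ be countable and let $W=\mathbb E\sup_{b\in B}G(b)$.*

1. *If $B$ contains $M$ points at mutual distance at least $\delta$, then $\delta\sqrt{\log M}\le CW$.*
2. *There are sets $B_s\subseteq B$ with $|B_0|=1$ and $|B_s|\le2^{2^s}$ such that $\sup_{b\in B}\sum_{s\ge0}2^{s/2}\|b-b^s\|_P\le CW$, where $b^s$ is a nearest point to $b$ in $B_s$.*

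**Lemma A.3.** *Let $h$ be a difference of two policies, let $T>0$, and put $\ell(x)=\sum_a|h(x,a)|$. Then the equality in (2) holds. Moreover:*

1. *If $\|h\|_{(t)}\le tT$, then $\psi_T(h)\le tT$.*
2. *$\mathbb E\ell(X)^2\le(T+2)\psi_T(h)$.*

*Proof.* Separate the cases $|h|\le T\pi_0$ and $|h|>T\pi_0$. Both expressions in (2) then equal
$$\mathbb E_{P_X}\sum_a\min\Big\{|h|,\frac{h^2}{T\pi_0}\Big\}=\frac{\langle h,w_T\rangle}{T},$$
where terms with $h=0$ are zero. Write $\psi$ for this value.

The function $r=w_T/T$ satisfies $|r|\le1$ and $\|r\|_P^2\le\psi/T$. If $\psi>tT$, then $\sqrt{tT/\psi}\,r\in\mathcal R_t$, so $\|h\|_{(t)}\ge\sqrt{tT\psi}>tT$. This proves part 1.

For part 2, Cauchy–Schwarz and $\ell\le2$ give, at each context,
$$\sum_a\min\Big\{|h|,\frac{h^2}{T\pi_0}\Big\}\ge\sum_a\frac{h^2}{|h|+T\pi_0}\ge\frac{\ell^2}{\ell+T}\ge\frac{\ell^2}{T+2}.\qquad\square$$

## Appendix B. Proofs of Section 4

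**Proof of Theorem 4.1, lower bound.** Fix $\epsilon>\mathcal M_n$ and a learner with worst-case expected regret $\epsilon'<\epsilon$. For a distribution $\rho$ on $\Pi$, write $\bar\rho=\sum_f\rho(f)f$.

*Step 1: approximation by mixtures.* Given $|r|\le1$, let the cost be $-1$ with probability $(1+r(x,a))/2$, and $0$ otherwise. Then $R(\pi)=-(1+\langle\pi,r\rangle)/2$. Let $q_r$ be the law of the learner's output, and let $q=q_0$. The regret guarantee and data processing give
$$\langle f-\bar q_r,r\rangle\le2\epsilon'\quad(f\in\Pi),\qquad \mathrm{KL}(q_r\|q)\le n\|r\|_P^2 .$$
The second bound uses $\mathrm{KL}(\mathrm{Ber}(\frac{1+r}2)\|\mathrm{Ber}(\frac12))\le r^2$.

The set $\{\bar\rho:\mathrm{KL}(\rho\|q)\le nt\}$ is convex and contains $\bar q_r$ for every $r\in\mathcal R_t$. The set $\mathcal R_t$ is convex and weakly compact in the Hilbert space with inner product $\langle\cdot,\cdot\rangle$. By the minimax theorem for bilinear functions,
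$$\inf_{\rho:\,\mathrm{KL}(\rho\|q)\le nt}\|f-\bar\rho\|_{(t)}=\sup_{r\in\mathcal R_t}\ \inf_{\rho:\,\mathrm{KL}(\rho\|q)\le nt}\langle f-\bar\rho,r\rangle\le2\epsilon' .$$
So for each $f\in\Pi$ and $t\in(0,1]$ there is a distribution $\rho_{t,f}$ on $\Pi$ with
$$\mathrm{KL}(\rho_{t,f}\|q)\le nt,\qquad\|f-\bar\rho_{t,f}\|_{(t)}\le2\epsilon. \tag{4}$$

*Step 2: the diameter.* Let $D_t\le2$ be the diameter of $\Pi$ in $\|\cdot\|_{(t)}$. A maximal coupling gives $\|\bar\rho-\bar\rho'\|_{(t)}\le\mathrm{TV}(\rho,\rho')D_t$. At $t=1/(8n)$, Pinsker's inequality places each $\rho_{t,f}$ within total variation $1/4$ of $q$. Thus $D_t\le4\epsilon+D_t/2$, and (1) yields $D_1\le8\epsilon\sqrt{8n}$.

*Step 3: the decomposition.* Put $J=\lceil2\log_2n\rceil$ and $\tau_j=2^{-j}$. Given $\pi$, run the Markov chain $f_0=\pi$, $f_{j+1}\sim\rho_{\tau_j,f_j}$. The chain is well defined because the learner takes values in $\Pi$. By convexity, the law of $f_{j+1}$ has KL divergence at most $n\tau_j$ from $q$. With $d_{j,f}=f-\bar\rho_{\tau_j,f}$, telescoping gives
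$$\pi-\bar q=(\mathbb Ef_{J+1}-\bar q)+d_{0,\pi}+\sum_{j=1}^J\mathbb E\,d_{j,f_j}.$$
The first term has $\|\cdot\|_1$-norm at most $\sqrt{n\tau_J/2}\,D_1\le16\epsilon$. The second has norm at most $2\epsilon$, because $\tau_0=1$.

For $j\ge1$, let $b_{j,f}$ be the clipped weight of $d_{j,f}$ at $T=2\epsilon/\tau_j$. By (4) and Lemma A.3,
$$\|d_{j,f}-\pi_0b_{j,f}\|_1\le2\epsilon,\qquad\|b_{j,f}\|_P^2\le4\epsilon^2/\tau_j .$$
Set $b_\pi=\sum_{j=1}^J\mathbb E\,b_{j,f_j}$. Then $\|\pi-\bar q-\pi_0b_\pi\|_1\le(18+2J)\epsilon$.

*Step 4: the Gaussian term.* For every $\rho$ and $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\sum_f\rho(f)G(b_{j,f})\le\mathrm{KL}(\rho\|q)+\log\sum_fq(f)e^{\lambda G(b_{j,f})}.$$
Apply it to the law of $f_j$, whose divergence is at most $2n\tau_j$ for every starting policy. Linearity of $G$ and Jensen's inequality yield
$$\mathbb E\sup_\pi G\big(\mathbb E\,b_{j,f_j}\big)\le\inf_{\lambda>0}\Big\{\frac{2n\tau_j}\lambda+\frac{2\lambda\epsilon^2}{\tau_j}\Big\}=4\epsilon\sqrt n .$$
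Summing over $j$ gives $\Gamma_n\le(18+6J)\epsilon\le(24+12\log_2n)\epsilon$. Let $\epsilon\downarrow\mathcal M_n$. $\square$

**Proof of Theorem 4.1, upper bound.** Fix a decomposition in the definition of $\Gamma_n$ with value less than $\gamma$. Up to a constant common to all policies, $R(\pi)$ is within $\gamma$ of $\mathbb E_P[b_\pi c]$. Apply Lemma A.2 to $B=\{b_\pi\}$ and put $s_1=\lceil\log_2n\rceil$. For every $b\in B$,
$$\|b-b^{s_1}\|_P\le C\gamma,\qquad\sum_{s=1}^{s_1}\sqrt{2^s/n}\,\|b^s-b^{s-1}\|_P\le C\gamma .$$
For a link $d=b^s-b^{s-1}$, clip $d$ at $T=\|d\|_P\sqrt{n/2^s}$. Estimate $\mathbb E_P[dc]$ by the sample mean of the clipped value times the cost. The bias is at most $\|d\|_P\sqrt{2^s/n}$. By Lemma A.1, for $v\ge3$ the deviation exceeds $3v\|d\|_P\sqrt{2^s/n}$ with probability at most $2e^{-v2^s}$.

There are at most $4^{2^s}$ links at level $s$, so all these bounds hold with probability at least $1-Ce^{-v}$. Summing along chains and integrating over $v$, we estimate all risks up to a common constant, with expected uniform error at most $C\gamma$. The estimate takes finitely many values, and its minimizer has expected regret at most $C\gamma$. Let $\gamma\downarrow\Gamma_n$. $\square$

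**Proof of Proposition 4.2.** Take a decomposition with value less than $\gamma$, and let $\delta=C\gamma\sqrt{n/\log(N+1)}$. If $C$ is large enough, Lemma A.2 shows that a subset of $F$ whose weights $b_f$ are $\delta$-separated has at most $N$ elements. Let $F'$ be a maximal such subset. By (1), every $f\in F$ is within $2\gamma+\sqrt t\,\delta$ of $F'$ in $\|\cdot\|_{(t)}$. Let $\gamma\downarrow\Gamma_n$. $\square$

## Appendix C. Proofs of Section 5

**Proof of Proposition 5.1.** Note that $\alpha\le t$. By Lemma A.1, with probability at least $1-2e^{-n't}$,
$$\big|\hat D-\|h\|_1\big|\le\sqrt{2\alpha\,\mathbb E\ell^2}+2\alpha .$$
Bound $\mathbb E\ell^2$ first by $2\|h\|_1$ and then by $(T+2)\psi_T$. The inequality of arithmetic and geometric means gives
$$\big|\hat D-\|h\|_1\big|\le\tfrac12\|h\|_1+4\alpha, \tag{5}$$
$$\big|\hat D-\|h\|_1\big|\le\tfrac14\psi_T+2tT+6\alpha\quad\text{for all }T>0. \tag{6}$$
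If $\hat D=0$, then (5) gives $\|h\|_1\le8\alpha$, and both claims hold.

Otherwise, condition on the context batch, which fixes the $L+3$ thresholds. The variables $|w_T|-w_T^2/T$ and $c_iw_T$ are bounded by $T$ and have second moment at most $T\psi_T$. With probability at least $1-4(L+3)e^{-n't}$, all their sample means deviate by at most
$$\sqrt{2tT\psi_T}+tT\le\tfrac14\psi_T+3tT .$$
Together with (6), this gives, for every threshold,
$$|\hat\psi_T-\psi_T|\le\tfrac12\psi_T+5tT+6\alpha. \tag{7}$$
The clipping bias $|\langle h-\pi_0w_T,c\rangle|$ is at most $\psi_T$. At $T=\hat T$ we obtain
$$|\hat\Delta-\langle h,c\rangle|\le\tfrac54\psi_T+3tT\le\tfrac54(2\hat\psi_T+10tT+12\alpha)+3tT\le\tfrac52\hat U+15\alpha .$$

It remains to bound $\hat U$. If $\|h\|_1\le16\alpha$, then $\hat D\le28\alpha$. Since $\hat\psi_T\le\hat D$, the threshold $T=\hat D$ gives $\hat U\le8\hat D\le224\alpha$.

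If $\|h\|_1>16\alpha$, then $\frac14\|h\|_1\le\hat D\le2\|h\|_1$. By (1), the number $T_*=\|h\|_{(t)}/t$ lies in $[\|h\|_1,n\|h\|_1]$. The grid therefore contains some $T\in[T_*,2T_*]$. For this threshold, Lemma A.3 gives $\psi_T\le tT\le2\|h\|_{(t)}$. By (7),
$$\hat U\le\tfrac32\psi_T+12tT+6\alpha\le27\|h\|_{(t)}+6\alpha.\qquad\square$$

**Proof of Theorem 5.2.** Proposition 4.2 with $N=t=1$ shows that every policy in $\Pi$ has regret at most $C\sqrt n\,\Gamma_n$. This settles the case $n\le n_0$. Assume $n>n_0$, so that $n/n'\le CL$ and $(n+m)/m'\le CL$ for finite $m$. A round that uses the identity map contributes no error, so we consider only the other rounds.

*Round 0.* Since $\log(N_0+1)\ge n'/4$, the optimal $\|\cdot\|_1$ covering radius with $N_0$ policies is at most $C\sqrt L\,\Gamma_n$. If $m=\infty$, then $\hat D=\|\cdot\|_1$, and we put $\alpha_0=0$.

If $m<\infty$, then $|\Pi|>N_0$, so $u:=4\log|\Pi|\ge n'\ge6\log n$. The derivation of (5) applies with $\alpha_0=u/m'$ in place of $\alpha$. It holds for all pairs in $\Pi$, except with probability $2|\Pi|^2e^{-u}\le n^{-2}$. In both cases,
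$$\sup_\pi|R(\pi)-R(\phi_0\pi)|\le\sup_\pi\|\pi-\phi_0\pi\|_1\le C(\sqrt L\,\Gamma_n+\alpha_0).$$

*Round $s\ge1$.* The set $F_{s-1}$ is independent of the batches numbered $s$. It has at most $N_{s-1}^2\le e^{n't_s/2}$ ordered pairs. Proposition 5.1 therefore holds for all of them, with $\alpha_s=n't_s/m'$, except with probability $ne^{-n't_s/2}\le n^{-2}$.

Proposition 4.2 applies to every subset of $\Pi$, and in particular to $F_{s-1}$. Comparing the algorithm's choice with the cover it provides gives
$$\max_{f\in F_{s-1}}\hat U_s(f-\phi_sf)\le C(\epsilon_s+\alpha_s),\qquad\epsilon_s=\Gamma_n\Big(1+\sqrt{\frac{nt_s}{\log(N_s+1)}}\Big).$$
By the first claim of Proposition 5.1, each $\hat\Delta_s(f-\phi_sf)$ is then within $C(\epsilon_s+\alpha_s)$ of $R(f)-R(\phi_sf)$.

*Summation.* For $s<K$, we have $\log(N_s+1)\ge n't_s/8$, so $\epsilon_s\le C\sqrt L\,\Gamma_n$. Maximality of $K$ gives $n't_K<12\log n$, so $\epsilon_K\le CL\Gamma_n$. Hence $\sum_s\epsilon_s\le CL^{3/2}\Gamma_n$.

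If $m=\infty$, every $\alpha_s$ is zero. Otherwise, a non-identity round with $1\le s<K$ has $|\Pi|>N_s$, and thus $n't_s\le8\log|\Pi|$. Since the $t_s$ are geometric, the sum of $\alpha_s$ over non-identity rounds is at most
$$\frac{20\log|\Pi|+12\log n}{m'}\le C\eta .$$

Let $f_*$ be the single element of $F_K$. With probability at least $1-(L+1)n^{-2}\ge1-1/n$, telescoping gives
$$\sup_{\pi\in\Pi}\big|\hat R(\pi)-(R(\pi)-R(f_*))\big|\le C(L^{3/2}\Gamma_n+\eta).$$
On this event the regret is at most twice the right side. Its complement contributes at most $C\Gamma_n/\sqrt n$ to the expected regret. This proves the first bound, and Theorem 4.1 gives the second. $\square$

## Appendix D. Proofs of Section 6

**Proof of Proposition 6.1.** Let $n$ be large and let contexts be uniform on a set of size $n^2$. With $\nu=n^{-1/2}$, the four actions have propensities $(\nu,\nu,\frac12-\nu,\frac12-\nu)$ and costs $(-1,-\frac12,0,0)$.

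Each policy favors one action in $\{1,2\}$ and one in $\{3,4\}$. Favored actions receive probability $3/8$, and the others $1/8$. The class contains one policy $\pi_B$ for each $B\subset\mathcal X$ with $|B|\le2\sqrt n$, and one for $B=\mathcal X$. The policy $\pi_B$ favors action 1 exactly on $B$, and its choices in $\{3,4\}$ are arbitrary. All policies have the same divergences from $\pi_0$, in either direction. Every policy other than $\pi_{\mathcal X}$ has regret $\frac18(1-|B|/n^2)\ge\frac19$.

With probability tending to one, $B=\{x_i:a_i=1\}$ has size at most $2\sqrt n$, action 2 appears, and no context appears with both actions 1 and 2. The last event fails with probability at most $\nu^2$. Then $\pi_B$ favors every sampled action of nonzero cost, while $\pi_{\mathcal X}$ does not. So $\pi_{\mathcal X}$ minimizes no objective (3).

To bound $\Gamma_n$, take $h_0=\pi_\emptyset$. For $\pi=\pi_{\mathcal X}$, take $b_\pi=(\pi-h_0)/\pi_0$, whose norm is $O(n^{1/4})$. For the other policies, use the same ratio on actions 3 and 4, and zero elsewhere. These weights have norm $O(1)$ and leave a remainder of at most $n^{-3/2}$. Since $\log|\Pi|=O(\sqrt n\log n)$, we get $\Gamma_n=O(n^{-1/4}\sqrt{\log n})$. Theorem 5.2 completes the proof. $\square$

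**Proof of Proposition 6.2.** Let $N=2n^{2d}$, $\mathcal X=\{0,1\}^N$ and $\mathcal A=\{0,1\}$. The $j$th policy plays the coordinate $x(j)$. The family is indexed by $J\in\{1,\dots,N\}$. With probability $1-\epsilon$ the context is zero. Otherwise $x(J)=1$ and the other coordinates are independent $\mathrm{Ber}(1/n)$.

Let $h_0$ always play 0. Use the weight $(\pi-h_0)/\pi_0$, of norm $2\sqrt\epsilon$, for the $J$th policy, and zero for the others. The remainder is at most $2\epsilon/n$. Hence $\mathcal M_n\le C\Gamma_n\le C\sqrt{\epsilon/n}$.

Now let $J$ be uniform and let the cost be $-a$. Every policy other than the $J$th has regret at least $\epsilon/2$. The number $\kappa$ of nonzero contexts in $S\cup S_u$ has mean $d$, so $\kappa\le2d$ with probability at least $1/2$. Given the data, $J$ is uniform on the coordinates equal to one in all these contexts. Given $\kappa\le2d$, the probability of selecting $J$ is therefore at most
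$$\mathbb E\frac1{1+\mathrm{Bin}(N-1,n^{-\kappa})}\le\frac{n^\kappa}N\le\frac12 .$$
The average regret is at least $\epsilon/8$. $\square$

**Proof of Proposition 6.3.** Let $\mathcal X=\{-1,0,1\}^N$, with independent coordinates that take each of the values $\pm1$ with probability $\beta/2$. Let $\mathcal A=\{-1,0,1\}$, $\nu=3^{-N}$, $\delta=\beta^2\nu$ and $\epsilon=\delta\beta/4$. For $u:\mathcal X\to[-1,1]$, put $\pi^u(\pm1|x)=(1\pm u(x))/2$. The class consists of the policies with $u(x)=\pm\delta x(j)$, for $1\le j\le N$.

The $J$th logging policy gives each action $\pm1$ probability $1/2$ if $x(J)=0$, and probability $\nu$ otherwise. Write $y_i=-2c_i-1$, with conditional mean $r$, and let $\tilde r(x)=(r(x,1)-r(x,-1))/2$. Up to a constant, $R(\pi^u)=-\frac12\mathbb E[u\tilde r]$.

*The oracle.* Using only the first sample, return $\pi^u$ with
$$u(x)=a_1y_1\big(\mathbf 1\{x=x_1,\ x(J)=0\}+x_1(J)\,x(J)\big).$$
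The expectation of $\mathbb E[u\tilde r]$ over the sample is
$$V=\sum_{x:\,x(J)=0}P_X(x)^2\tilde r(x)^2+2\nu\big(\mathbb E[X(J)\tilde r(X)]\big)^2 .$$
We use $\delta z-\lambda z^2\le\delta^2/(4\lambda)$. For $j=J$, it gives $\delta|\mathbb E[X(j)\tilde r]|-V\le\delta^2/(8\nu)=\delta\beta^2/8$. For $j\ne J$, the contexts with $x(J)\ne0$ contribute at most $\delta\beta^2$, so
$$\delta|\mathbb E[X(j)\tilde r]|-V\le\delta\beta^2+3^N\delta^2/4=\tfrac54\delta\beta^2 .$$
The expected regret is therefore at most $\delta\beta^2=4\beta\epsilon$ for every cost law.

*The learner.* Draw $J$ and $\sigma\in\{\pm1\}$ uniformly, and let $y_i\in\{\pm1\}$ have mean $r(x,a)=\sigma a\,x(J)$. Then $\max_{\pi\in\Pi}\langle\pi,r\rangle=\delta\beta$. Let $E$ be the event that $a_ix_i(J)\ne0$ for some $i$. Given $J$ and the contexts, its probability is at most $2n\nu$. Outside $E$, the sign $\sigma$ is uniform given $J$ and the data, so $\mathbb E[\langle\hat\pi,r\rangle\mathbf 1_{E^c}]=0$.

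Next condition on the data, on $\sigma$ and on the column $(x_i(J))_{i\le n}$, which together determine $E$. The index $J$ is then uniform on the set $I$ of coordinates having that column. For any policy $\hat\pi$, the conditional mean of $\langle\hat\pi,r\rangle$ is at most
$$\mathbb E_{P_X}\Big|\frac1{|I|}\sum_{j\in I}X(j)\Big|\le|I|^{-1/2}.$$
Since $I$ depends only on $J$ and the contexts,
$$\mathbb E\langle\hat\pi,r\rangle\le2n\delta\beta^{-2}\,\mathbb E|I|^{-1/2}.$$
For fixed $n$ and $\beta$, we have $|I|\to\infty$ in probability as $N\to\infty$. Choose $N$ so that the right side is at most $\delta\beta/2$. The learner's average regret is then at least $\delta\beta/4=\epsilon$. $\square$
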